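\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\vp}{\varphi}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ish}{I^{\mathrm{sh}}}
\newcommand{\maelcd}{\textbf{MAEL}(CD)}
\newcommand{\EXP}{\ensuremath{\mathbf{ExpTime}}}
\newcommand{\Ppoly}{\ensuremath{\mathbf{P}/\mathrm{poly}}}
\newcommand{\Rule}[1]{\textbf{(#1)}}

\begin{document}

\title{Lower bounds on induction invariants for multi-agent epistemic
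  logics with common and distributed knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the total length of the induction invariants needed to
  refute an unsatisfiable formula of \textbf{S5} epistemic logic with
  common and distributed knowledge, when all reasoning other than
  induction is free of charge.  Induction is the counterpart of the
  eventuality rule in the tableaux of Goranko and Shkatov.  Fix a
  finite set of agents and a non-empty family of coalitions, each of
  at least two agents, that have common knowledge operators.  If one
  of these coalitions properly contains another, we prove
  unconditionally that the worst-case cost for formulae of length $n$
  is $2^{\Theta(n)}$.  If none does, as in the logic \maelcd, the cost
  is at least $n^{3-o(1)}$, and it is polynomial if and only if every
  language in \EXP\ has polynomial-size Boolean formulae.  These
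  statements concern invariants written out as formulae.  If repeated
  subformulae are counted once, then for every such family the cost is
  polynomial if and only if $\EXP \subseteq \Ppoly$.
\end{abstract}

\section{Introduction}

Common knowledge is defined by reachability, and the standard methods
of reasoning about it have a component devoted to that fact.  In
axiomatic systems it is an induction axiom or rule
(\cite{FHMV95,MvdH95,MS18}), whose user has to supply an
\emph{invariant}: a formula preserved along the agents' relations.  In
tableaux it is a rule that deletes the states with unrealized
eventualities.

Goranko and Shkatov~\cite{GS08} gave an exponential-time tableau
procedure for \maelcd, the logic with common and distributed knowledge
among all agents.  Their procedure alternates the eventuality rule
\Rule{E3} with a rule \Rule{E2} that deletes states lacking
successors.  They remark, without proof, that unrealized eventualities
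are never the reason why a tableau closes.  They also explain that they
treat a single group of agents mainly for ease of exposition;
arbitrary coalitions were covered in~\cite{GS09,AGS13}.

Read as saying that \Rule{E3} is not needed for refutations, the first
remark is incorrect (example~\ref{ex:remark}).  In the present paper we
ask how close to it one can come.  We allow arbitrary formulae as
invariants, charge for their total length, and charge nothing for the
rest of a refutation.  The answer turns out to depend on the
restriction to a single group.  Let $\G$ be a fixed non-empty family of
coalitions, each of at least two agents, that have common knowledge
operators, and let $I_\G(n)$ be the worst-case cost of refuting a
formula of length $n$.  We prove the following.

\begin{enumerate}
\item If one member of $\G$ properly contains another, then
  $I_\G(n)=2^{\Theta(n)}$ (theorem~\ref{thr:nested}).  No
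  complexity-theoretic assumption is used.  This covers the full
  coalitional logic with three or more agents.

\item If $\G$ is an antichain, as it is for \maelcd, then
  $I_\G(n)\ge n^{3-o(1)}$, and $I_\G$ is polynomially bounded if and
  only if every language in \EXP\ has polynomial-size Boolean formulae
  (theorem~\ref{thr:boolean}).

\item If repeated subformulae of the invariants are counted only once,
  then for every $\G$ the cost is polynomially bounded if and only if
  $\EXP\subseteq\Ppoly$ (theorem~\ref{thr:boolean}).
\end{enumerate}

The difference between the first two cases comes from the alternation
of the two rules.  For the version of the elimination procedure that
works on complete types, we show that one round of eventuality checking
suffices for \maelcd, that linearly many suffice for antichains, and
that exponentially many can be needed for every other $\G$.

An exponential upper bound on invariants is implicit in the usual
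completeness proofs (\cite{KP81,HM92}).  We know of no earlier lower
bound for this measure.  The \EXP-hardness of
satisfiability~\cite{HM92} does not directly give one, because short
invariants need not yield short proofs.  The closest unconditional
results are the exponential lower bounds on modal proofs due to
Hrube\v{s}~\cite{Hru07} and extended by Je\v{r}\'abek~\cite{Jer09};
see~\cite{AT25} for a survey.  They concern logics such as \textbf{K}
and \textbf{S4}, rest on monotone circuit lower bounds, and count
ordinary modal steps, which are free here.  The lower bounds
of~\cite{FISS20} concern the number of queries needed to find an
invariant of a transition system.

Our main argument builds $2^n$ non-standard models of one formula, each
with a detached segment carrying a different value of a counter.  It
then shows that an invariant with $g$ occurrences of common knowledge
operators can recognize the detached segment in at most $g^2+1$ of
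them.  The surrounding tools are adapted from dynamic logic:
non-standard models~\cite{HKT00}, elimination of types~\cite{Pra79},
and the encoding of machines by modal formulae~\cite{FL79}.

\section{Syntax and semantics}

\subsection{Syntax}

We fix a finite set $\Sigma$ of agents.  A \emph{coalition} is a
non-empty subset of $\Sigma$.  We also fix a non-empty family $\G$ of
coalitions, each with at least two members.  Constants in asymptotic
notation may depend on $\Sigma$.  The formulae are given by
\[
  \vp := p \mid \top \mid \neg\vp \mid (\vp_1\wedge\vp_2) \mid
  \D_B\vp \mid \C_A\vp,
\]
where $p$ ranges over a countably infinite set of atoms, $B$ over all
coalitions, and $A$ over $\G$.  The other Boolean connectives are
abbreviations.  We write $\K_a$ for $\D_{\{a\}}$ and $\E_A\vp$ for
$\bigwedge_{a\in A}\K_a\vp$.  The \emph{length} $|\vp|$ is the number
of occurrences of atoms, constants, connectives and operators in
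$\vp$.  We call $\G$ an \emph{antichain} if none of its members
properly contains another.

The logic \maelcd\ has $\G=\{\Sigma\}$ and uses $\D_B$ only for
singletons and for $\Sigma$.  Our results for $\G=\{\Sigma\}$ apply to
it unchanged: our hard formulae use only the operators $\K_a$ and
$\C_A$, and the invariants we construct use only these and the
operators of the input formula.

\subsection{Semantics}

\begin{definition}
  A \emph{weak model} consists of a non-empty set of states, each
  labeled with a set of atoms, an equivalence relation $\R_B$ for every
  coalition $B$, and an equivalence relation $\R^C_A$ for every
  $A\in\G$, such that (writing $\R_a$ for $\R_{\{a\}}$):
  \begin{enumerate}
  \item $\R_B\subseteq\R_{B'}$ whenever $B'\subseteq B$;
  \item $\R_a\subseteq\R^C_A$ whenever $a\in A$;
  \item $\R^C_A\subseteq\R^C_{A'}$ whenever $A\subseteq A'$.
  \end{enumerate}
  It is a \emph{pseudo-model} if each $\R^C_A$ is the transitive
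  closure of $\bigcup_{a\in A}\R_a$.  A pseudo-model is a \emph{model}
  if $\R_B=\bigcap_{a\in B}\R_a$ for every $B$.
\end{definition}

A formula $\D_B\vp$ is true at a state if $\vp$ is true throughout its
$\R_B$-class, and $\C_A\vp$ is true there if $\vp$ is true throughout
its $\R^C_A$-class.  A structure \emph{satisfies} a formula if the
formula is true at one of its states, and a formula is
\emph{satisfiable} if some model satisfies it.  We use the following
known result (\cite[Lemma~4.4]{GS09}; see also~\cite{AGS13}).

\begin{lemma}
  \label{lm:pseudo}
  Every formula satisfied by a pseudo-model is satisfiable.
\end{lemma}

\section{Certificates}

Weak models validate the \textbf{S5} axioms for all operators, as well
as the fixed point axiom
$\C_A\vp\leftrightarrow\E_A(\vp\wedge\C_A\vp)$.  What they may violate
is the induction axiom
\[
  \C_A(\psi\to\E_A\psi)\to(\psi\to\C_A\psi),
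\]
and with it the induction rule: from $\psi\to\E_A(\vp\wedge\psi)$ infer
$\psi\to\C_A\vp$.  In both, we call $\psi$ the \emph{invariant}.

\begin{definition}
  A formula $\psi$ \emph{splits} an $\R^C_A$-class of a weak model if
  the states of the class at which $\psi$ is true form a non-empty
  proper subset that is closed under $\R_a$ for all $a\in A$.  It
  splits the weak model if it splits such a class for some $A\in\G$.
\end{definition}

Thus, $\psi$ splits a weak model exactly when an induction axiom with
invariant $\psi$ fails somewhere in it.

\begin{definition}
  A \emph{certificate} for $\theta$ is a finite set $\Psi$ of formulae
  such that every weak model satisfying $\theta$ is split by a member
  of $\Psi$.  Its \emph{length} is $\sum_{\psi\in\Psi}|\psi|$.  Its
  \emph{shared size} is the number of distinct subformulae of its
  members.

  We denote by $I_\G(n)$ the least $m$ such that every unsatisfiable
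  formula of length at most $n$ has a certificate of length at most
  $m$.  We define $\Ish_\G(n)$ in the same way, using shared size.
\end{definition}

Models cannot be split, so only unsatisfiable formulae have
certificates.  The next lemma transfers lower bounds on certificates to
axiomatic systems.

\begin{lemma}
  \label{lm:derivations}
  Suppose that $\neg\theta$ is derived using the induction axiom, the
  induction rule, any axioms valid in all weak models, and any rules
  that preserve truth at all states of each weak model.  Then the
  invariants used form a certificate for $\theta$.
\end{lemma}

\begin{proof}
  Take a weak model split by none of the invariants.  We show that
  every line is true at all its states.  Only the induction rule needs
  an argument.  If its premise is true everywhere, then the truth set
  of $\psi$ is closed under the $\R_a$ with $a\in A$ and is contained
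  in that of $\vp$.  As $\psi$ splits no class, its truth set is a
  union of $\R^C_A$-classes.  Hence $\psi\to\C_A\vp$ is true
  everywhere.
\end{proof}

This covers the usual systems with axiom schemata, modus ponens and
necessitation.  It does not cover a substitution rule.

\begin{example}
  \label{ex:remark}
  The formula
  $p\wedge\C_\Sigma(p\to\E_\Sigma p)\wedge\neg\C_\Sigma p$ has the
  certificate $\{p\}$, so it is unsatisfiable.  It is satisfied by the
  weak model with two states, exactly one labeled $p$, in which every
  $\R_B$ is the identity and $\R^C_\Sigma$ is universal.  The expansion
  and successor rules of~\cite{GS08} are sound for weak models.
  Therefore the rules \Rule{E1} and \Rule{E2} of that paper, by
  themselves, never delete a set of formulae true at a state of a weak
  model.  The tableau for this formula cannot close without \Rule{E3}.
\end{example}

We measure length because the number of invariants can always be
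reduced to $|\G|$, much as in Gentzen's merging of inductions in
arithmetic~\cite{Gen54}.  Given $\psi_1,\dots,\psi_k$ and $A\in\G$, the
formula
$F_i=\C_A(\psi_i\to\E_A\psi_i)\wedge\neg\C_A\psi_i\wedge\neg\C_A\neg\psi_i$
says that $\psi_i$ splits the current $\R^C_A$-class.  Put
$\chi_{k+1}=\bot$ and
$\chi_i=(F_i\wedge\psi_i)\vee(\neg F_i\wedge\chi_{i+1})$.  Then
$\chi_1$ splits every $\R^C_A$-class split by some $\psi_i$, and its
length is linear in $\sum_i|\psi_i|$.

\section{Elimination procedure}
\label{sec:elimination}

In this section we obtain certificates from an elimination procedure in
the style of~\cite{Pra79}.  It applies the analogues of the rules
of~\cite{GS08} to complete types.

\subsection{Types and rounds}

Let $\theta$ have length $n$.  List its atoms and its subformulae
beginning with a modal operator as $\xi_1,\dots,\xi_r$, without
repetition and with subformulae listed before the formulae containing
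them.  Note that $r\le n$.  A \emph{type} is a vector in $\{0,1\}^r$.
It assigns truth values to the $\xi_i$, and hence to all subformulae of
$\theta$.  Every state of a weak model has a type.

A coalition $B$ \emph{observes} the formulae $\D_{B'}\vp$ with
$B'\subseteq B$ and the formulae $\C_A\vp$ with
$A\cap B\ne\emptyset$.  We write $t\sim_B u$ if the types $t$ and $u$
agree on every $\xi_i$ observed by $B$.  In a weak model,
$\R_B$-related states have $\sim_B$-related types.  The
\emph{$A$-components} of a set $Y$ of types are its connected
components under the relations $\sim_{\{a\}}$, $a\in A$.

\begin{definition}
  A set $Y$ of types is \emph{saturated} if, for all $t\in Y$ and
  $i\le r$:
  \begin{description}
  \item[S1] if $\xi_i$ is $\D_B\vp$ or $\C_A\vp$ and is true in $t$,
    then $\vp$ is true in $t$;
  \item[S2] if $\xi_i=\D_B\vp$ is false in $t$, then $\vp$ is false in
    some $u\in Y$ with $u\sim_B t$.
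  \end{description}
  A type $t\in Y$ is \emph{fulfilled in $Y$} if, whenever
  $\xi_i=\C_A\vp$ is false in $t$, the formula $\vp$ is false in some
  member of the $A$-component of $t$ in $Y$.
\end{definition}

The types of the states of a weak model form a saturated set.  A union
of saturated sets is saturated, so every set of types has a largest
saturated subset.

Let $Y_0$ be the largest saturated set.  Let $Y_{j+1}$ be the largest
saturated set consisting of types fulfilled in $Y_j$.  The
\emph{number of rounds} for $\theta$ is the least $k$ with
$Y_k=Y_{k+1}$; it is at most $2^r$.

\begin{lemma}
  \label{lm:truth}
  If $\theta$ is unsatisfiable and $Y_k=Y_{k+1}$, then $\theta$ is
  false in every type of $Y_k$.
\end{lemma}

\begin{proof}
  If $Y_k\ne\emptyset$, make it a pseudo-model with
  $\R_B={\sim_B}$, labeling each type with the atoms true in it.  We
  show by induction on $i$ that $\xi_i$ is true at the state $t$ iff it
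  is true in the type $t$.  If a modal $\xi_i$ is true in $t$, it is
  true in every type related to $t$ by its operator, and (S1) applies.
  If it is false, a witness is given by (S2) or by fulfilment.  The
  claim now follows from lemma~\ref{lm:pseudo}.
\end{proof}

\subsection{From rounds to certificates}

For $\xi_i=\C_A\vp$, let $Z_{j,i}$ be the union of those $A$-components
of $Y_j$ in all of whose members $\vp$ is true.

\begin{lemma}
  \label{lm:step}
  Suppose that the types of a weak model all lie in $Y_j$, but do not
  all lie in $Y_{j+1}$.  Then there are a state $s$, with type outside
  $Y_{j+1}$, and a formula $\xi_i=\C_A\vp$ with the following property.
  If a formula is true, within the $\R^C_A$-class of $s$, exactly at
  the states with types in $Z_{j,i}$, then it splits this class.
\end{lemma}

\begin{proof}
  The types of the weak model form a saturated set, so one of them is
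  not fulfilled in $Y_j$.  Let $s$ have this type.  Then some
  $\xi_i=\C_A\vp$ is false at $s$, although the type of $s$ lies in
  $Z_{j,i}$.  The set of states of the class with types in $Z_{j,i}$
  contains $s$.  It is closed under the $\R_a$ with $a\in A$, since
  $Z_{j,i}$ is a union of $A$-components.  It omits every state
  falsifying $\vp$, and the class contains such a state.
\end{proof}

\begin{lemma}
  \label{lm:upper}
  Let $\theta$ be unsatisfiable and take $k$ rounds.  For each $j<k$
  and each $\xi_i$ of the form $\C_A\vp$, let $\zeta_{j,i}$ be any
  Boolean combination of $\xi_1,\dots,\xi_r$ defining $Z_{j,i}$.  These
  formulae form a certificate for $\theta$.  Consequently,
  $I_\G(n)\le 2^{O(n)}$.
\end{lemma}

\begin{proof}
  The types of a weak model satisfying $\theta$ all lie in $Y_0$.  By
  lemma~\ref{lm:truth}, they do not all lie in $Y_k$.  So
  lemma~\ref{lm:step} applies for some $j<k$.  For the bound, use
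  disjunctive normal forms: there are at most $n2^n$ formulae, each of
  length $O(n^22^n)$.
\end{proof}

\subsection{The number of rounds for antichains}

\begin{lemma}
  \label{lm:rounds}
  If $\G=\{\Sigma\}$, the number of rounds is at most $1$.  If $\G$ is
  an antichain, it is at most $r$.
\end{lemma}

\begin{proof}
  Let $\G=\{\Sigma\}$.  The members of a $\Sigma$-component of $Y_0$
  agree on all formulae $\C_\Sigma\vp$, so either all or none of them
  are fulfilled.  The witnesses for (S2) lie in the same component as
  the types that need them.  Hence the fulfilled types form a saturated
  set, in which they remain fulfilled.  Thus $Y_1=Y_2$.

  Now let $\G$ be an antichain.  Our definitions make sense for every
  initial segment $\xi_1,\dots,\xi_k$ of the list.  Let
  $S_k\subseteq\{0,1\}^k$ consist of the vectors of truth values that
  this segment takes at states of pseudo-models.  It is saturated, and
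  all its members are fulfilled in it.  In particular,
  $S_r\subseteq Y_j$ for every $j$.  We prove, by induction on
  $k\le r$, that
  \begin{quote}
    the first $k$ coordinates of every $t\in Y_k$ form a member of
    $S_k$.
  \end{quote}
  This gives $Y_r=S_r=Y_{r+1}$.  The case $k=0$ is trivial.

  Let $k>0$ and $t\in Y_k$.  If $\xi_k$ has the form
  $\C_{A_0}\gamma$, let $V$ be the $A_0$-component of $t$ in
  $Y_{k-1}$.  Otherwise, let $V=Y_{k-1}$.  We build a pseudo-model with
  two kinds of states: the members of $V$, truncated to $k$
  coordinates, and the \emph{starred} vectors $(u,*)$ with
  $u\in S_{k-1}$.  Two states are $\R_B$-related if they agree on the
  coordinates observed by $B$, where $*$ differs from both $0$ and $1$.
  An atom is true if its coordinate is $1$.  By the inductive
  hypothesis, replacing the last coordinate of an unstarred state $v$
  by $*$ gives a state $v^*$.  It is $\R_B$-related to $v$ whenever $B$
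  does not observe $\xi_k$.

  It suffices to show, by induction on $i\le k$, that the $i$th
  coordinate of each state, unless it is $*$, is the truth value of
  $\xi_i$ there.  This is clear for atoms.  The argument of a modal
  $\xi_i$ depends only on earlier coordinates, which are never starred,
  so it is evaluated correctly at all states.  If the $i$th coordinate
  is $1$, it is $1$ at all states related by the operator of $\xi_i$,
  and (S1) applies.  If it is $0$, we need a witness.  A starred state
  has one among the starred states, by the properties of $S_{k-1}$.
  Let $v$ be the truncation of some $\hat v\in V$.

  Suppose that $\xi_i=\D_B\vp$.  If $B$ does not observe $\xi_k$, then
  $i<k$, and the witness for $v^*$ serves for $v$.  Otherwise, take the
  witness for $\hat v$ in $Y_{k-1}$ given by (S2).  It belongs to $V$:
  when $\xi_k=\C_{A_0}\gamma$, this is because $B$ meets $A_0$.

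  Suppose that $\xi_i=\C_A\vp$.  If some $\{a\}\subseteq A$ does not
  observe $\xi_k$, then again $i<k$, and the witness for $v^*$ serves
  for $v$.  Otherwise, since $|A|\ge2$, the formula $\xi_k$ must have
  the form $\C_{A_0}\gamma$ with $A\subseteq A_0$.  As $\G$ is an
  antichain, $A=A_0$.  So $\xi_i$ is false in $t$ as well as in
  $\hat v$.  Since $t$ is fulfilled in $Y_{k-1}$, the formula $\vp$ is
  false in some member of $V$.  The truncation of that member is
  $\R^C_A$-related to $v$.
\end{proof}

\section{Lower bound for nested coalitions}
\label{sec:nested}

Throughout this section, $A\subsetneq B$ are members of $\G$.  We fix
distinct agents $a,b\in A$ and an agent $c\in B\setminus A$.

\subsection{The formulae}

We use atoms $q$, $d$ and $p_0,\dots,p_{n-1}$.  The \emph{value} of a
state is the sum of the $2^j$ for which $p_j$ is true there.  States
satisfying $d$ are called \emph{doors}.  Informally, our formula says
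that the coalition $A$ can always reach a $q$-state, that it must pass
through a door to do so, and that at each door the agent $c$ considers
possible a state with a larger value.

Put $p'_j=\K_c(d\vee p_j)$, and define
\[
  \iota_0=\bot,\qquad
  \iota_{j+1}=(\neg p_j\wedge p'_j)\vee((p_j\to p'_j)\wedge\iota_j).
\]
Thus $\iota_n$ says that the number with binary digits $p'_j$ exceeds
the number with digits $p_j$.  Let $\gamma_n$ be the conjunction of
\begin{description}
\item[G1] $\neg\C_A\neg q$;
\item[G2] $(\neg q\wedge\neg d)\to
  \bigl(\E_A\neg q\wedge\bigwedge_{j<n}(p_j\to\E_Ap_j)\bigr)$;
\item[G3] $d\to(\neg\K_c(d\vee q)\wedge\iota_n)$.
\end{description}
Finally, let $\theta_n=\neg q\wedge\C_B\gamma_n$.  Its length is
$O(n)$.

\begin{lemma}
  \label{lm:unsat}
  The formula $\theta_n$ is unsatisfiable.
\end{lemma}

\begin{proof}
  Suppose that $\theta_n$ is true at a state of a model.  Among the
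  $\neg q$-states of its $\R^C_B$-class, choose one with the largest
  value $v$.  By (G1), a path along relations of agents in $A$ leads
  from it to a $q$-state.  The path stays in the class.  By (G2) and
  the maximality of $v$, a $\neg q$-state of value $v$ that is not a
  door is followed on the path by another $\neg q$-state of value $v$.
  So the path contains a door of value $v$.  By (G3), this door has an
  $\R_c$-neighbor satisfying $\neg d\wedge\neg q$.  Whenever $p'_j$ is
  true at the door, $p_j$ is true at the neighbor.  Hence $\iota_n$
  forces the value of the neighbor to exceed $v$, a contradiction.
\end{proof}

\subsection{The weak models}

Let $\Psi$ be a certificate for $\theta_n$, and put $N=2^n$.  Choose
$h\ge1$ at least three times the modal depth of every member of $\Psi$.

Arrange states in a line, divided into consecutive blocks
\[
  Q_0,\ U_0,\ Q_1,\ U_1,\ \dots,\ Q_{N-1},\ U_{N-1}.
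\]
Each block has positions $0,\dots,8h$.  The states of $Q_i$ are labeled
with $q$ alone.  The states of $U_i$ have value $i$ and falsify $q$;
those at positions $0$ and $8h$ are doors, and the others are not.
Consecutive states of the line are related alternately by $\R_a$ and
$\R_b$.  For each $i<N-1$, the two doors of $U_i$ and the state at
position $4h$ of $U_{i+1}$ form an $\R_c$-class.  All remaining classes
of all agents are singletons.

For $\tau<N$, the weak model $\M_\tau$ is obtained by keeping the
blocks up to and including $U_\tau$ and deleting the two doors of
$U_\tau$.  The agents' relations are restricted to the remaining
states, and each $\R_{B'}$ is the intersection of its members'
relations.  The relation $\R^C_{A'}$ is universal if $a,b\in A'$.
Otherwise, it is the transitive closure of the relations of the members
of $A'$.

Under $\R_a\cup\R_b$, the structure $\M_\tau$ has exactly two connected
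components: the remainder of $U_\tau$, and everything else.

\begin{lemma}
  \label{lm:models}
  Each $\M_\tau$ satisfies $\theta_n$.  If $\psi$ splits $\M_\tau$,
  then its truth set is one of these two components.
\end{lemma}

\begin{proof}
  (G1) holds everywhere, since $\R^C_A$ is universal and $Q_0$ is
  present.  (G2) holds, since $c\notin A$ and the neighbors on the line
  of a non-door state of $U_i$ lie in $U_i$.  Every remaining door
  belongs to some $U_i$ with $i<\tau$.  Its $\R_c$-class contains
  exactly one non-door, which has value $i+1$ and falsifies $q$.  This
  gives (G3).  So $\theta_n$ is true at every $\neg q$-state.

  A class of a relation defined as a transitive closure cannot be
  split.  Hence the truth set of a splitting formula is non-empty,
  proper, and closed under $\R_a$ and $\R_b$.
\end{proof}

We call the operators $\C_{A'}$ with $a,b\in A'$ \emph{global}, and
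likewise the formulae beginning with them.  A global formula has the
same truth value at all states of $\M_\tau$.  A \emph{local} formula is
one with no global operators and with modal depth at most $h/3$.

Distances in $\M_\tau$ are measured along the relations of all agents.
Two states related by a non-global operator are joined by at most three
steps of that operator's agents.  Indeed, in the absence of $a$ or of
$b$, a connected component consists at most of one $\R_c$-class and one
neighbor on the line of each of its members.  Therefore the truth of a
local formula at a state depends only on the part of the structure
within distance $h$.

Call a state \emph{quiet} if all states within distance $h$ have the
same label.  By induction on formulae, using reflexivity, a local
formula is evaluated at a quiet state by erasing its modal operators.
In particular, its truth value there depends only on the label.  The
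state at position $2h$ of each block of $\M_\tau$ is quiet.

\begin{lemma}
  \label{lm:monotone}
  If $\tau<N-1$ and a local formula is false somewhere in $\M_\tau$,
  then it is false somewhere in $\M_{\tau+1}$.
\end{lemma}

\begin{proof}
  Let the formula be false at $s$.  Only three states of $\M_\tau$ gain
  neighbors in $\M_{\tau+1}$: the last state of $Q_\tau$ and the states
  at positions $1$ and $8h-1$ of $U_\tau$.  If none of them is within
  distance $h$ of $s$, the formula remains false at $s$.  Otherwise,
  every state within distance $h$ of $s$ is within distance $2h$ of one
  of the three.  Within that distance there are no doors, no other
  blocks and no non-trivial $\R_c$-classes of $\M_\tau$.  So $s$ is
  quiet in $\M_\tau$.  It has the same label as the state at position
  $2h$ of its block, which is quiet in $\M_{\tau+1}$.  The formula is
  false at that state.
\end{proof}

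\subsection{Counting the weak models split by one invariant}

Let $\chi$ be a subformula of a member of $\Psi$.  Its \emph{residual}
$\chi^\tau$ is obtained by replacing each outermost global subformula
by $\top$ or $\bot$, according to its truth value in $\M_\tau$.  The
residual is local and is equivalent to $\chi$ in $\M_\tau$.

\begin{lemma}
  \label{lm:residual}
  If $\psi\in\Psi$ splits both $\M_\tau$ and $\M_{\tau'}$, where
  $\tau<\tau'$, then $\psi^\tau\ne\psi^{\tau'}$.
\end{lemma}

\begin{proof}
  Consider the states at position $2h$ of $Q_0$ and of $U_\tau$.  They
  lie in different components of $\M_\tau$ and in the same component of
  $\M_{\tau'}$.  By lemma~\ref{lm:models}, $\psi$ distinguishes them in
  the first structure but not in the second.  Both states are quiet in
  both structures, so the residuals must differ.
\end{proof}

It remains to bound the number of residuals.  Let $g(\chi)$ be the
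number of occurrences of global operators in $\chi$.  Call $\tau<N-1$
\emph{critical for $\chi$} if some global subformula of $\chi$,
possibly $\chi$ itself, has different truth values in $\M_\tau$ and
$\M_{\tau+1}$.  A direct induction would let the number of critical
indices double with each level of nesting.  We avoid this by observing
that the largest subformula, however often it changes, has only two
truth values.

\begin{lemma}
  \label{lm:count}
  At most $g(\chi)^2$ indices are critical for $\chi$.  Hence $\chi$
  has at most $g(\chi)^2+1$ residuals.
\end{lemma}

\begin{proof}
  We argue by induction on $\chi$.  If $\chi$ is not global, its
  critical indices are those of its immediate subformulae, and the
  bound follows from $x^2+y^2\le(x+y)^2$.

  Let $\chi=\C_{A'}\vp$ be global.  If $\vp$ has no global subformulae,
  then by lemma~\ref{lm:monotone} the truth value of $\chi$ changes at
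  most once.  Otherwise, let $\chi_1,\dots,\chi_k$ be the outermost
  occurrences of global subformulae in $\vp$.  Put $g_i=g(\chi_i)$,
  and order them so that $g_1$ is the largest.  Put
  \[
    u=\sum_{i\ge2}g_i^2,\qquad w=\sum_{i\ge2}g_i.
  \]
  By the inductive hypothesis, at most $g_1^2+u$ indices are critical
  for some $\chi_i$.

  Let $\tau$ be critical for $\chi$ but for no $\chi_i$.  Then
  $\vp^\tau=\vp^{\tau+1}$, and this local formula is true everywhere in
  exactly one of $\M_\tau$ and $\M_{\tau+1}$.  By
  lemma~\ref{lm:monotone}, $\tau$ is the last index at which it is true
  everywhere.  So different such indices give different residuals of
  $\vp$.

  As $\tau$ increases, the vector of truth values of
  $\chi_2,\dots,\chi_k$ changes at most $u$ times, while $\chi_1$ takes
  at most two values.  So $\vp$ has at most $2(u+1)$ residuals.  Since
  $g_1w\ge u$, $w^2\ge u$ and $g_1\ge1$, the number of indices critical
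  for $\chi$ is at most
  \[
    g_1^2+3u+2\;\le\;(g_1+w)^2+2\;\le\;(1+g_1+w)^2\;=\;g(\chi)^2.
  \]
  The second claim holds because the residual can change only at a
  critical index.
\end{proof}

\begin{theorem}[Nested coalitions]
  \label{thr:nested}
  Suppose that one member of $\G$ properly contains another.  Then
  $I_\G(n)=2^{\Theta(n)}$.  More precisely, the unsatisfiable formulae
  $\theta_n$, of length $O(n)$, have the following properties.
  \begin{enumerate}
  \item Every certificate for $\theta_n$ has length at least
    $2^{n/2}$.
  \item If common knowledge operators are nested at most $\delta$ deep
    in a certificate for $\theta_n$, then its shared size is at least
    $2^{n/(\delta+1)}-1$.
  \item The procedure of section~\ref{sec:elimination} takes at least
    $2^{n-1}$ rounds on $\theta_n$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  1. Each of the $2^n$ weak models $\M_\tau$ is split by a member of
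  $\Psi$.  By lemmas~\ref{lm:residual} and~\ref{lm:count}, and since
  $|\psi|\ge g(\psi)+1$,
  \[
    2^n\le\sum_{\psi\in\Psi}\bigl(g(\psi)^2+1\bigr)
    \le\Bigl(\sum_{\psi\in\Psi}|\psi|\Bigr)^2.
  \]
  Together with lemmas~\ref{lm:unsat} and~\ref{lm:upper}, this gives
  $I_\G(n)=2^{\Theta(n)}$.

  2. Let $m$ be the shared size.  Consider an interval of indices on
  which all global subformulae with fewer than $j$ levels of global
  operators have constant truth values.  By lemma~\ref{lm:monotone},
  each global subformula with $j$ levels changes at most once on it.
  These changes cut the interval into at most $m+1$ parts.  So the
  indices can be divided into at most $(m+1)^\delta$ intervals on which
  all residuals are constant.  By lemma~\ref{lm:residual}, each of the
  at most $m$ invariants splits at most one $\M_\tau$ in each interval.
  Hence $m(m+1)^\delta\ge2^n$.

  3. The only global subformulae of $\theta_n$ are $\C_B\gamma_n$,
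  which is true in every $\M_\tau$, and $\C_A\neg q$, which is false in
  every $\M_\tau$.  If the procedure takes $k$ rounds,
  lemma~\ref{lm:upper} therefore gives a certificate with at most $2k$
  members, each having a single residual.  By lemma~\ref{lm:residual},
  $2k\ge2^n$.
\end{proof}

By lemma~\ref{lm:derivations}, in every derivation of $\neg\theta_n$ of
the kind described there, the invariants alone have total length at
least $2^{n/2}$.  This remains so if every formula valid in all weak
models is taken as an axiom.

\section{Certificates and Boolean complexity}

We now turn to antichains and to shared size.  Boolean formulae and
circuits are built from $\neg$, $\wedge$ and constants, and no
uniformity is required of families of them.  For
$L\subseteq\{0,1\}^*$, let $L_n$ be its characteristic function on
$\{0,1\}^n$.

\subsection{From certificates to Boolean formulae}

\begin{lemma}
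  \label{lm:extract}
  Let $\G$ be arbitrary.  Let $L$ be decided by a deterministic
  one-tape machine in fewer than $2^{m-1}$ steps on inputs of length
  $n$, where $m=m(n)\ge n$.  There are unsatisfiable formulae $\eta_n$
  of length $O(m)$ with the following property.  If $\eta_n$ has a
  certificate of length (respectively, shared size) $s$, then $L_n$ has
  a Boolean formula (respectively, circuit) of size $O(s+1)$.
\end{lemma}

\begin{proof}
  Regard the tape as a cycle of $2^m$ cells, and let a halting
  configuration repeat forever.  The content of a cell is its symbol,
  together with the control state if the head is there.  It is a fixed
  function $f$ of the contents of the cell and its two neighbors one
  step earlier.

  A \emph{claim} is a tuple $(x,t,j,\sigma)$, where $x\in\{0,1\}^n$,
  $t,j<2^m$, and $\sigma$ is a cell content.  It is \emph{correct} if,
  on input $x$, cell $j$ has content $\sigma$ at time $t$.  We code
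  claims in binary by a tuple $\bar y$ of $O(m)$ atoms, which includes
  $x_1,\dots,x_n$.  There are Boolean formulae of length $O(m)$ with
  the following meanings:
  \begin{itemize}
  \item $\mathit{Init}(\bar y)$: $t=0$ and the claim is correct;
  \item $\mathit{Step}(\bar y,\bar y_{-1},\bar y_0,\bar y_1)$: $t>0$,
    each $\bar y_e$ codes a claim $(x,t-1,j+e,\sigma_e)$, and
    $\sigma=f(\sigma_{-1},\sigma_0,\sigma_1)$;
  \item $\mathit{Out}_v(\bar y)$: $\sigma$ contains the accepting state
    (for $v=1$) or the rejecting state (for $v=0$).
  \end{itemize}
  For $\mathit{Init}$, select the input symbol by a decision tree on
  the lowest $\lceil\log_2 n\rceil$ digits of $j$.  For
  $\mathit{Step}$, note that $w=u+1\pmod{2^m}$ iff the lowest digits
  differ and, for each $i$, the digits $u_{i+1}$ and $w_{i+1}$ differ
  exactly when $u_i=1$ and $w_i=0$.

  Fix $A\in\G$ and distinct $a,b\in A$.  Take new atoms
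  $z,o_{-1},o_0,o_1,q_0,q_1$, where $z$ marks the states making claims.
  Write $q$ for $q_0\vee q_1$, and put
  $\X_e\vp=\K_a(o_e\to\K_b(z\to\vp))$.  Let $\beta$ be the conjunction
  of
  \begin{description}
  \item[B1] $z\to\Bigl(\mathit{Init}(\bar y)\vee
    \bigl(\mathit{Step}(\bar y,\X_{-1}\bar y,\X_0\bar y,\X_1\bar y)
    \wedge\bigwedge_{e}\bigwedge_{y\in\bar y}
    (\X_ey\leftrightarrow\neg\X_e\neg y)\bigr)\Bigr)$;
  \item[B2] $\neg q\to\bigwedge_{i\le n}(x_i\to\E_A(q\vee x_i))$;
  \item[B3] $q_v\to\bigl(\neg z\wedge\neg q_{1-v}\wedge
    \E_A(q_v\vee(z\wedge\mathit{Out}_v(\bar y)))\bigr)$, for $v=0,1$.
  \end{description}
  Here $\X_e$ is applied to a tuple coordinatewise.  Let
  $\eta_n=q_1\wedge\neg\C_A\neg q_0\wedge\C_A\beta$.

  Suppose that $\eta_n$ is true at a state of a model, and work in its
  $\R^C_A$-class.  The equivalences in (B1) say that the $z$-states
  inspected by $\X_e$ exist and all make the same claim.  So, by
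  induction on $t$, every $z$-state makes a correct claim.  Take a
  shortest path, along relations of agents in $A$, from a $q_1$-state
  to a $q_0$-state.  Its inner states falsify $q$.  By (B3), there is
  at least one inner state, the first one satisfies
  $z\wedge\mathit{Out}_1$, and the last one satisfies
  $z\wedge\mathit{Out}_0$.  By (B2) and the symmetry of the relations,
  all inner states carry the same $x$.  So the machine both accepts and
  rejects $x$.  Hence $\eta_n$ is unsatisfiable.

  If $L_n$ is constant, there is nothing more to prove.  Otherwise, we
  build a weak model.  For each $x$, choose a correct claim about $x$
  satisfying $\mathit{Out}_{L_n(x)}$, call it the root, and create the
  following states.
  \begin{itemize}
  \item One state for the root and one for each correct claim on which
    it recursively depends through $\mathit{Step}$.  Each is labeled
    with $z$ and the code of its claim.
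  \item For each of these claims with $t>0$ and each $e$, a state
    labeled with $o_e$ and the code of $x$.  It is put in the
    $\R_a$-class of the claim and in the $\R_b$-class of its premise
    $\bar y_e$.
  \item An infinite ray of states labeled with the code of $x$ alone.
    The first is put in the $\R_a$-class of the root, and consecutive
    ones are related alternately by $\R_b$ and $\R_a$.
  \item A state labeled with $q_{L_n(x)}$ alone, which forms an
    $\R_b$-class with the root.
  \end{itemize}
  For each $v$, all the $q_v$-states form one $\R_a$-class.  The other
  agents have the identity relation.  As in section~\ref{sec:nested},
  the $\R_{B'}$ are intersections, and $\R^C_{A'}$ is universal if
  $a,b\in A'$ and is the transitive closure otherwise.

  At a claim with $t>0$, the operator $\X_e$ inspects exactly the
  premise $\bar y_e$, so (B1) holds.  Adjacent $\neg q$-states carry
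  the same $x$, so (B2) holds.  The neighbors of a $q_v$-state are
  $q_v$-states and a root satisfying $\mathit{Out}_v$, so (B3) holds.
  Hence this weak model satisfies $\eta_n$.

  Under $\R_a\cup\R_b$ it has exactly two components, one for each
  value of $L_n$.  As in lemma~\ref{lm:models}, some member $\psi$ of
  the certificate defines one of them.  Replace the global subformulae
  of $\psi$ by their truth values, erase the remaining modal operators,
  and replace all atoms other than $x_1,\dots,x_n$ by $\bot$.  On input
  $x$, the resulting Boolean formula gives the truth value of $\psi$
  sufficiently far along the ray for $x$.  It therefore computes $L_n$
  or its negation.  The transformation increases both the length and
  the number of distinct subformulae by at most a constant factor.
\end{proof}

\subsection{From Boolean formulae to certificates}

\begin{lemma}
  \label{lm:compress}
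  If $\G$ is an antichain and every language in \EXP\ has
  polynomial-size Boolean formulae, then $I_\G$ is polynomially
  bounded.  If $\G$ is arbitrary and $\EXP\subseteq\Ppoly$, then
  $\Ish_\G$ is polynomially bounded.
\end{lemma}

\begin{proof}
  Let $\theta$ be unsatisfiable and have length $n$.  After renaming
  its atoms, it is coded by $O(n\log n)$ bits.  The procedure of
  section~\ref{sec:elimination} runs in exponential time.  Hence the
  set of tuples $(\theta,i,j,t)$ with $t\in Z_{j,i}$, where $j\le2^r$
  is written with $r+1$ binary digits, is in \EXP.

  Under the first assumption, take a polynomial-size formula for this
  set, fix $\theta$, $i$ and $j$, and substitute $\xi_1,\dots,\xi_r$
  for the digits of $t$.  This gives a formula $\zeta_{j,i}$ of
  polynomial length.  By lemmas~\ref{lm:upper} and~\ref{lm:rounds}, at
  most $r^2$ of these formulae form a certificate.

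  Under the second assumption there may be exponentially many rounds,
  so we let the invariant compute the relevant round.  Let $\rho(t)$ be
  the largest $j\le2^r$ with $t\in Y_j$, or $0$ if there is none.  Its
  binary digits are computable in exponential time.  So they are
  expressed by Boolean combinations $\rho_r,\dots,\rho_0$ of
  $\xi_1,\dots,\xi_r$ with polynomially many distinct subformulae.  For
  $A\in\G$ and $k=r,\dots,0$, define
  \[
    \mu^A_k=\C_A\Bigl(\bigwedge_{l>k}(\rho_l\leftrightarrow\mu^A_l)
    \to\rho_k\Bigr).
  \]
  By downward induction on $k$, in every weak model $\mu^A_k$ gives the
  $k$th digit of the least value of $\rho$ on the current
  $\R^C_A$-class.

  For each $\xi_i=\C_A\vp$, take a polynomial-size circuit for the
  condition $t\in Z_{j,i}$, with $j$ and $t$ as inputs.  Substitute the
  $\mu^A_k$ for the digits of $j$ and $\xi_1,\dots,\xi_r$ for those of
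  $t$, and call the result $\zeta_i$.  These formulae have polynomial
  shared size.

  Consider a weak model satisfying $\theta$.  As in
  lemma~\ref{lm:upper}, there is $j<2^r$ for which lemma~\ref{lm:step}
  applies; let it give $s$ and $\xi_i=\C_A\vp$.  The value of $\rho$ is
  at least $j$ everywhere and equals $j$ at $s$.  So, on the
  $\R^C_A$-class of $s$, the $\mu^A_k$ are the digits of $j$.  Hence
  $\zeta_i$ splits that class.
\end{proof}

\begin{theorem}[Antichains and shared size]
  \label{thr:boolean}
  \mbox{}
  \begin{enumerate}
  \item If $\G$ is an antichain, then $I_\G$ is polynomially bounded
    iff every language in \EXP\ has polynomial-size Boolean formulae.
  \item For every $\G$, the function $\Ish_\G$ is polynomially bounded
    iff $\EXP\subseteq\Ppoly$.
  \item For every $\G$, we have $I_\G(n)\ge n^{3-o(1)}$.  If some
    language decidable in time $2^{O(n)}$ needs Boolean formulae of
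    size $2^{\Omega(n)}$ for all large $n$, then
    $I_\G(n)=2^{\Theta(n)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Parts 1 and 2 follow from lemma~\ref{lm:compress} and from
  lemma~\ref{lm:extract} with $m$ a polynomial.  For part 3, apply
  lemma~\ref{lm:extract} with $m=O(n)$, and note that $I_\G$ is
  non-decreasing.  The first bound then follows from H\aa stad's
  theorem~\cite{Has98} that Andreev's function, which is computable in
  polynomial time, needs De Morgan formulae of size $n^{3-o(1)}$.  The
  second follows from the assumption and lemma~\ref{lm:upper}.
\end{proof}

\section{Concluding remarks}

We have shown that, once two nested coalitions of at least two agents
have common knowledge operators, the exponentially long invariants
produced by elimination are optimal in the worst case, up to a constant
factor in the exponent.  This holds however the invariants are chosen
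and however much other reasoning accompanies them, provided that they
are written out as formulae.  For \maelcd\ itself we have not proved an
unconditional superpolynomial bound.  By theorem~\ref{thr:boolean},
such a bound is equivalent to a superpolynomial formula lower bound for
\EXP, which to our knowledge is open.

Two questions remain.  The least length of a certificate for $\theta_n$
is at least $2^{n/2}$, but we do not know the exact exponent.  We also
do not know what happens when the invariants may use operators absent
from the input language, such as relativized common knowledge, to which
the counting argument of section~\ref{sec:nested} does not apply.

\end{document}
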